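# Online Learning of Polling Schedules: Limits on Realized Energy and Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

Monteleoni's `Learn-`α algorithm learns the rate at which the best expert switches, at a cost logarithmic in the horizon. She applied it to choosing how long a wireless node should sleep. In that application the guarantee concerns a surrogate loss, which assumes uniform arrivals during each sleep. We determine, up to logarithmic factors, what can be guaranteed for the energy and latency actually incurred.

In our model there are T time slots, the traffic is fixed in advance and bounded in each slot, and a waking node sees only the size of its backlog. The comparator has k segments, each with its own polling time and offset. If a polling time τ ≥ 2 is available, every deterministic learner has worst-case regret at least T/(3τ) − 1. If also T ≥ 2000τ³k, every randomized learner has worst-case expected regret at least k^{1/3}T^{2/3}/(9τ²). Conversely, one algorithm has expected regret O(k^{1/3}T^{2/3} log⁵ T) for all k and all polling times at once. Thus the switching-rate can still be learned, although we prove that the hierarchical step of `Learn-`α has no general analogue in this model.

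# Chapter 1. Introduction

## 1.1 Problem Overview

A wireless node saves energy by sleeping, and packets addressed to it wait in a buffer until it wakes. Monteleoni [2003, Chapter 4] treats the choice of sleep time as prediction with expert advice. Each expert is a fixed polling time, `Fixed-share` [Herbster and Warmuth, 1998] tracks the best expert, and `Learn-`α combines copies of `Fixed-share` with different switching-rates. With a suitable grid of rates, the combination costs ½ log T + O(1) over T rounds [Monteleoni and Jaakkola, 2003; de Rooij and van Erven, 2009].

The thesis records two caveats in its Section 4.4.1. First, the experts are charged for sleeps that never took place, with latency imputed from a uniform arrival rate. Second, rounds occur only when the node wakes, so the learner's decisions determine how many there are.

We ask how much of the guarantee survives when learner and comparator face the same traffic for the same length of time, and each pays for its own wakes and delays. The learner then does not observe even its own loss, since the size of a backlog does not reveal its age. Moreover, a sleep of length r can cost order r², and the learner cannot react until it ends.

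## 1.2 Related Work

### 1.2.1 Polling and Acknowledgment

Our objective is that of the TCP acknowledgment problem [Dooly *et al.*, 2001]. There, arrivals are seen as they occur and performance is measured by a competitive ratio. Tripathi and Modiano [2021] learn a sampling interval over epochs, with a bounded cost observed after each epoch. Upadhyay *et al.* [2020] obtain O(√T) regret for crawling pages that change as Poisson processes. Kolobov *et al.* [2020] obtain O(T^{2/3}) regret for cache refresh rates using occasional probes. We know of no earlier regret bound for realized latency under arbitrary bounded traffic and backlog feedback.

### 1.2.2 Learning with Limited Feedback

The exponent 2/3 is familiar from learning with paid observations [Seldin *et al.*, 2014] and from bandits with switching costs [Dekel *et al.*, 2014]. As in the latter work, our lower bound hides the better action from a learner that does not change its behavior. Our random probes follow label efficient prediction [Cesa-Bianchi *et al.*, 2005], and our updates are of the Prod type [Cesa-Bianchi *et al.*, 2007]. Applied directly, these methods need to know k, and their bounds grow polynomially with the longest polling time.

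For bandits, Auer *et al.* [2019] adapt to an unknown number of distribution changes through randomly timed exploration. Zhang [2026] treats an oblivious adversary, using a slow main learner together with subroutines on dyadic intervals that detect local improvements. We borrow that architecture. Our subroutines protect the main learner in the manner of Sani *et al.* [2014]. Theorem 5 is in the spirit of the model selection lower bounds of Marinov and Zimmert [2021].

## 1.3 Our Approach

Chapter 2 proves the lower bounds and matches them, up to a logarithmic factor, when k is known. The upper bound rests on one observation. Random extra wakes shorten long waits by enough to pay for the variance of estimating them, so no limit on the polling times is needed. Chapter 3 treats unknown k. It shows that learners cannot in general be combined, and then gives an algorithm that exploits the structure of switching.

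# Chapter 2. Approach and Analysis

## 2.1 Preliminaries

Time consists of slots 1, …, T, with T ≥ 2. The traffic in slot t is a_t ∈ [0,1], scaled so that delaying it by one slot costs a_t. A wake costs 1, which is the thesis's energy rate, the reciprocal of the sleep time, integrated over the sleep. Logarithms are natural.

A *schedule* is a set σ ⊆ {1, …, T} of wake times that contains T. Its *sleeps* are the intervals (s, s′] between consecutive elements of σ ∪ {0}. Define the wait, the slot loss and the cumulative loss by

$$w_\sigma(t)=\min\{s\in\sigma:s\ge t\}-t,\qquad c_t(\sigma)=\mathbf 1\{t\in\sigma\}+a_tw_\sigma(t),\qquad L(\sigma)=\sum_{t=1}^T c_t(\sigma).$$

The learner knows T. At time 0 and at each wake it chooses its next wake time, possibly at random, and so produces a schedule S. On waking it observes only the sum of the a_t over the sleep just ended.

We use two facts repeatedly. First, w_S(t) is decided before slot t. Second, a learner can be made to wake at additional prescribed slots while otherwise acting as before, and this increases no wait.

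Let 𝒫 ⊆ {1, …, T} be a set of polling times. An *expert* wakes at the slots t ≡ φ (mod τ), for some τ ∈ 𝒫 and some offset φ. The class Σ_k, for 1 ≤ k ≤ T, consists of the schedules that divide time into at most k segments, follow one expert in each, and wake at T. The regret of a learner is

$$R_k=\sup_{a\in[0,1]^T}\Big[\,\mathbb E\,L(S)-\min_{\sigma\in\Sigma_k}L(\sigma)\Big].$$

## 2.2 Deterministic Learners

The thesis's polling algorithm is deterministic, so the following applies to it, with any deterministic rounding of its sleep times to slots.

**Theorem 1** *If 𝒫 contains some τ ≥ 2, every deterministic learner has R₁ ≥ T/(3τ) − 1.*

**Proof** Put traffic θ = 2/(τ+1) in the first slot of each of the learner's sleeps, and none elsewhere. Since the learner is deterministic, this sequence can be computed in advance. If it takes G sleeps, its loss is G(1−θ) + θT. The average loss of the τ offsets is at most

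$$T/\tau+1+G\theta(\tau-1)/2=T/\tau+1+G(1-\theta).$$

The difference is T(τ−1)/(τ(τ+1)) − 1 ≥ T/(3τ) − 1. □

The same argument defeats a randomized learner if the traffic may react to its past wakes. This is why we fix the traffic in advance.

## 2.3 A Lower Bound for Randomized Learners

**Theorem 2** *If 𝒫 contains some τ ≥ 2 and T ≥ 2000τ³k, then every learner, even one that knows k, has*

$$R_k\ge \frac{k^{1/3}T^{2/3}}{9\tau^2}.$$

**Proof** Divide time into k stretches of length at least ⌊T/k⌋. At a cost of at most 1 per stretch, make the learner wake at the end of each. Give the stretches independent uniform signs.

Let χ(t) be +1 if t ≡ 0 (mod τ), −1 if t ≡ 1 (mod τ), and 0 otherwise. In a stretch of length M and sign z, put ε = M^{−1/3}/4 and draw independently

$$a_t=\frac4{\tau^2}Y_t,\qquad Y_t\sim\text{Bernoulli}\big(\tfrac12+\varepsilon z\chi(t)\big).$$

*The learner's loss.* Given the signs, a_t is independent of w_S(t), so in the expected loss we may replace a_t by its conditional mean. Under constant traffic 2/τ², a sleep of length r costs

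$$1+\frac{r(r-1)}{\tau^2}=\kappa r+\frac{(r-\tau)^2}{\tau^2},\qquad \kappa=\frac{2\tau-1}{\tau^2}.$$

Fix a stretch. Let Q count its sleeps of length other than τ, and let G = Σ χ(t)w_S(t), summed over the stretch. The learner's expected loss there is at least

$$\kappa M+\big(\mathbb E\,Q+4\varepsilon\,\mathbb E[zG]\big)/\tau^2. \tag{2.1}$$

Within a sleep, the nonzero values of χ alternate in sign and the waits decrease. A sleep of length r therefore contributes at most r to |G|, and |G| ≤ M.

Condition on the learner's random seed and on the other signs. Let P₊ and P₋ be the laws of its observations under z = +1 and z = −1. Any τ consecutive slots of the stretch contain one slot of each residue, so their total has the same law under both signs. Any other sleep in the stretch consists of such groups and a remainder, which has at most two slots with χ ≠ 0. Each of these slots has relative entropy

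$$2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2 .$$

Data processing and the chain rule give D(P₊‖P₋) ≤ 32ε²E₊Q, and likewise with the signs exchanged.

Put x = (E₊Q + E₋Q)/2. By Pinsker's inequality, P₊ and P₋ are within total variation 4ε√x, so |E[zG]| ≤ 4εM√x. Since x − 16ε²M√x ≥ −64ε⁴M², the quantity (2.1) is at least

$$\kappa M-\frac{64\varepsilon^4M^2}{\tau^2}=\kappa M-\frac{M^{2/3}}{4\tau^2}.$$

*The comparator's loss.* Use polling time τ, with offset 0 if z = +1 and offset 1 if z = −1. A full period inside the stretch has expected cost κτ − 4ε(τ−1)/τ² in the first case and κτ − 4ε/τ² in the second. Both costs are positive, and there are at most M/τ such periods.

Fewer than 2τ slots of the stretch remain, each with wait below 2τ, and they contain at most two wakes. They cost at most 18. Averaging over z, the comparator's loss on the stretch is at most

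$$\kappa M-\frac{2\varepsilon M}{\tau^2}+18=\kappa M-\frac{M^{2/3}}{2\tau^2}+18.$$

Each stretch thus contributes expected regret at least M^{2/3}/(4τ²) − 19. This is at least M^{2/3}/(8τ²) because M ≥ 2000τ³. Summing over the stretches and using M ≥ 0.999 T/k gives the bound on average over the traffic, and hence for some fixed traffic. □

### 2.3.1 Interpretation

The proof uses the comparator's freedom to choose an offset. This freedom is natural for a node that changes its sleep time, since each new polling time starts from wherever the last one ended.

It also matters. Let A(t) be the cumulative traffic, and let 0 = s₀ < s₁ < ⋯ be the wake times. The total latency equals

$$\sum_{t<T}A(t)-\sum_j(s_{j+1}-s_j)A(s_j).$$

The first sum is common to all schedules and the second is observed. Suppose a fixed finite set of polling times is pinned to offset 0. All experts then wake together at multiples of the least common multiple, and each block between those times is a round of a bandit problem. The regret against the best single such expert is then O(√T) [Auer *et al.*, 2002].

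## 2.4 Timestamps

Suppose that a waking node is told every past a_t. When long polling times are available, the lower bound persists.

**Theorem 3** *Let T ≥ 2³⁰k and b = ⌊(T/k)^{1/3}/8⌋. If 32b ∈ 𝒫, every learner has R_k ≥ k^{1/3}T^{2/3}/81, even if it observes all past traffic on waking.*

**Proof** Note that b ≥ 128. Put g = 16b and q = 1/(2bg). A *frame* has g slots, and a stretch has 1/q frames, or 512b³ slots. Take k stretches, containing F = k/q frames in all. The remaining slots number at most 3584kb² and carry no traffic. Independently with probability q, each frame has a *burst*, meaning a_t = 1 in its last b slots. The expected number of bursts per stretch is 1.

Let t_j be the first of those b slots in frame j. A burst there has latency at least b·w_S(t_j) − b²/2, and w_S(t_j) is independent of whether the burst occurs. Hence

$$\mathbb E\,L(S)\ge\mathbb E\Big[|S|+\frac1{2g}\sum_jw_S(t_j)\Big]-\frac{kb^2}2 .$$

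A sleep containing r of the slots t_j contributes at least 1 + r(r−1)/4 ≥ 3r/4 inside the brackets. So E L(S) ≥ 3F/4 − kb²/2.

In each stretch, the comparator wakes at the ends of the even frames or of the odd frames, whichever have more bursts. It keeps its last offset through the empty slots. It therefore lies in Σ_k and wakes at most F/2 + 112kb + 2 times.

A burst costs the comparator at most b²/2, plus bg if it has the minority parity. A burst in the last frame of a stretch may cost a further bg, which adds at most 1/2 per stretch in expectation. A stretch has exactly one burst with probability (1−q)^{1/q−1} ≥ 1/e. Its expected number of minority bursts is therefore at most 1/2 − 1/(2e).

Since kbg/2 = F/4, the comparator's expected loss is at most

$$\frac{3F}4-\frac{kbg}{2e}+\frac{kb^2}2+115kb .$$

The expected regret is at least k((8/e − 1)b² − 115b) ≥ kb². Finally, b ≥ (T/k)^{1/3}/9. □

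## 2.5 Algorithm `Probe-share`

For a schedule f and 0 < ρ ≤ 1, the *pair* (f, ρ) wakes at the slots of f, and at each other slot independently with probability ρ. Let ℓ_t^ρ(f) be its expected loss in slot t.

**Lemma 2.5.1** *The loss ℓ = ℓ_t^ρ(f) satisfies 0 ≤ ℓ ≤ 1/ρ and*

$$\ell+\frac\rho4\ell^2\le c_t(f)+2\rho .$$

**Proof** Let w = w_f(t). Then ℓ = v + a_t u, where v is 1 if t ∈ f and ρ otherwise, and

$$u=\sum_{i=1}^w(1-\rho)^i\le\min\Big\{\frac{1-\rho}{\rho},\ \frac{1-e^{-\rho w}}\rho\Big\}.$$

The first bound gives ℓ ≤ 1/ρ. The second gives w ≥ −log(1−ρu)/ρ ≥ u + ρu²/2. Since ℓ² ≤ 2 + 2a_t u², we obtain ℓ + ρℓ²/4 ≤ v + ρ/2 + a_t w ≤ c_t(f) + 2ρ. □

Both of our algorithms have the following form. They make a set O of *overhead* wakes and maintain a distribution P_t over pairs, with P_{t+1} = P_t unless t ∈ O. At time 0 and after each overhead wake they draw a new pair from the current distribution, and they follow it until the next overhead wake. Neither O nor P_t depends on the pairs drawn or on those pairs' coins.

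Given O and all the P_t, the pair followed in slot t has law P_t, and the node next wakes no later than that pair would. Therefore

$$\mathbb E\,L(S)\le \mathbb E|O|+\mathbb E\sum_t\mathbb E_{(f,\rho)\sim P_t}\,\ell_t^\rho(f). \tag{2.2}$$

To *probe* slot t is to make overhead wakes at t−1 and t. This reveals a_t, and so reveals ℓ_t^ρ(f) for every pair.

The algorithm `Probe-share`(δ) keeps a distribution p_t, initially uniform, over a family ℱ of N schedules. Its P_t is the law of (f, δ) with f ∼ p_t. Write

$$m_t=\sum_fp_t(f)\,\ell_t^\delta(f).$$

It probes slot t when ξ_t = 1, where the ξ_t are independent Bernoulli(δ) coins drawn in advance. The weights change only after a probe. With α = 1/(T+1), the update is

$$p_{t+1}(f)=(1-\alpha)\,p_t(f)\,\frac{1-\delta\ell_t^\delta(f)/4}{1-\delta m_t/4}+\frac\alpha N .$$

**Lemma 2.5.2** *Let f₁, …, f_T ∈ ℱ be a fixed sequence with at most k segments, and let Λ ≥ log(eN(T+1)). Let ν ≤ T be a random slot such that each ξ_t is independent of (ξ₁, …, ξ_{t−1}, 1{t ≤ ν}). Then*

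$$\mathbb E\sum_{t\le\nu}\Big(m_t+\frac\delta8m_t^2-c_t(f_t)\Big)\le2\delta T+\frac{4k\Lambda}{\delta^2}.$$

**Proof** The update is the forward recursion of an HMM on the probed slots, with emission weights 1 − δℓ_t^δ(f)/4. The product of its normalizers is a sum over state paths. The path given by the f_t has prior probability at least (α/N)^k(1−α)^T ≥ e^{−kΛ}. Keeping only this path gives

$$-\sum_{t\le\nu}\xi_t\log(1-\delta m_t/4)\le k\Lambda-\sum_{t\le\nu}\xi_t\log\big(1-\delta\ell_t^\delta(f_t)/4\big).$$

For 0 ≤ x ≤ 1/4 we have x + x²/2 ≤ −log(1−x) ≤ x + x². With Lemma 2.5.1, this yields

$$\sum_{t\le\nu}\xi_t\Big(m_t+\frac\delta8m_t^2-c_t(f_t)-2\delta\Big)\le\frac{4k\Lambda}\delta .$$

Taking expectations replaces each ξ_t by δ. Dividing by δ gives the result. □

## 2.6 Relative Loss Bound for a Known Switching-Rate

To compete with Σ_k, let ℱ₀ consist of the schedules obtained by adding to an expert a wake at T and a wake at one further slot. Then |ℱ₀| ≤ T³, so we may take Λ = 5 log(2T).

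Given σ ∈ Σ_k, let f_t ∈ ℱ₀ be the expert of the segment containing t, with the further wake at the end of that segment. Then w_{f_t}(t) ≤ w_σ(t), and so

$$\sum_tc_t(f_t)\le L(\sigma)+k. \tag{2.3}$$

**Theorem 4** *(a) On any family of N schedules, `Probe-share` with a suitable δ has expected regret at most 8(T² log(eN(T+1)))^{1/3} against the best member.*

*(b) For any 𝒫 and any given k, `Probe-share` on ℱ₀ with a suitable δ has R_k ≤ 9(5kT² log(2T))^{1/3}.*

**Proof** By (2.2) and Lemma 2.5.2 with ν = T,

$$\mathbb E\,L(S)\le\sum_tc_t(f_t)+4\delta T+4k\Lambda/\delta^2 .$$

If kΛ ≤ T, choose δ = (kΛ/T)^{1/3}, so that the last two terms sum to 8(kΛT²)^{1/3}. Part (a) is the case k = 1 with Λ = log(eN(T+1)). Part (b) follows from (2.3). If kΛ > T, choose δ = 1, which has loss T ≤ (kΛT²)^{1/3}. □

# Chapter 3. Generalized Result

## 3.1 A Limit on Hierarchical Algorithms

Theorem 4 tunes δ to k. The analogue of `Learn-`α would combine several tuned copies, using a general method that loses little to each. For polling, no such general method exists, even for two learners.

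**Theorem 5** *Let T be a multiple of 3, let B ≥ 1, and let σ₀ wake at the multiples of 3. There is a family of at most T^{9B} schedules with the following property. Any learner whose expected regret against σ₀ is at most B on all traffic has, on some traffic, expected regret at least T/24 − √T − 5B against the family.*

**Proof** Divide time into F = T/3 frames of three slots. For z ∈ {0,1}^F, let frame j carry traffic (3/4, 0, 1) if z_j = 1 and (0, 3/4, 1) if z_j = 0. Adding a wake at the end of a frame saves at least 1 in latency, so we may assume that the learner always wakes there. The loss of a frame is then as follows.

| Other wakes in the frame | none | slot 1 | slot 2 | both |
|---|---|---|---|---|
| z_j = 1 | 5/2 | 2 | 11/4 | 3 |
| z_j = 0 | 7/4 | 11/4 | 2 | 3 |

Call a frame *opened* if its first sleep is shorter than 3. This is decided before the frame begins. An unopened frame reports the total 7/4 whatever z_j is.

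For uniformly random z, an unopened frame has expected loss 17/8, as it does under σ₀. An opened frame has expected loss at least 19/8. The learner therefore opens at most 4B frames in expectation. With d = ⌈8B⌉, the event E that it opens fewer than d frames has probability at least 1/2.

For a fixed random seed, E is decided by adaptively reading fewer than d coordinates of z. It thus has the same probability whenever the z_j are d-wise independent fair bits. To obtain such bits, take a field of characteristic 2 whose size lies in [F, 2F). Evaluate a uniformly random polynomial of degree below d at F distinct points, and keep one bit of each value. At most T^d ≤ T^{9B} vectors z arise.

For each such z, put in the family the schedule that adds to σ₀ the first slot of every frame with z_j = 1. On traffic z, it attains the minimum of the relevant row of the table in every frame. It gains 1/2 over the learner in every unopened frame with z_j = 1. Pairwise independence gives 𝔼|Σz_j − F/2| ≤ √F/2. The expected regret is therefore at least

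$$\frac12\,\mathbb E\Big[\Big(\sum_jz_j-d\Big)\mathbf 1_E\Big]\ge\frac12\Big(\frac F4-\frac{\sqrt F}2-d\Big)\ge\frac T{24}-\sqrt T-5B.\qquad\square$$

For example, take B = T^{2/3}. One learner has regret 0 against σ₀. By Theorem 4(a), another has regret O(T^{8/9} log^{1/3} T) against the family. Yet any learner that stays within T^{2/3} of the first must lose Ω(T) to the second on some traffic.

## 3.2 Algorithm `Learn-`δ

A switching comparator has a property that the family above lacks. If it beats the learner by a large amount, then single experts beat the learner on many intervals, and short experiments can profit from this. Our algorithm doubles its probing rate only after it has earned enough to pay for doing so.

Use the family ℱ₀, and put

$$N=|\mathcal F_0|,\qquad h=\lfloor\log_2T\rfloor+1,\qquad H=h^2,\qquad\Lambda=5\log(2T),\qquad\mu=e^{-\Lambda}.$$

All rates below are powers of two. A *dyadic interval* is a set of slots (jW, (j+1)W] ⊆ [1, T], where j is an integer and W ≥ 1 is a power of two.

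**Epochs.** The first epoch has rate δ₀, the least power of two that is at least T^{−1/3}. Each later epoch doubles the rate. An epoch of rate δ starts a fresh copy of `Probe-share`(δ), called the *main learner*, with coins ξ_t, weights p_t and losses m_t. The main learner updates only on its own probes. All launch and probe coins of an epoch are drawn independently at its start, for all remaining slots.

**Trials.** A *type* is a pair (ρ, W) of powers of two with δ ≤ ρ ≤ 1 and 1/ρ ≤ W ≤ T. There are at most H types. For each type, and each dyadic interval I of length W that begins in the epoch, launch a *trial* with probability δ/(ρH).

A trial makes overhead wakes just before I and in the last slot of I. It probes each slot of I with probability ρ. It keeps weights ω(f), initially μ, and after each of its own probes it sets

$$\omega(f)\leftarrow\omega(f)\Big(1+\frac\rho8\big(m_t-\ell_t^\rho(f)\big)\Big).$$

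Let Ω = 1 − Nμ + Σ_f ω(f). The trial's *credit* is (8/ρ²) log Ω, which is initially 0.

**Play.** To draw from P_t, choose one of H seats uniformly, where each type owns one seat. If that seat's type has a trial running in slot t, choose (f, ρ) with probability ω(f)/Ω. With all remaining probability, choose (f, δ) with f ∼ p_t.

**Stopping.** The epoch's *score* is

$$Z=\frac1H\sum_{\text{trials}}\text{credit}+\frac18\sum_t\xi_tm_t^2,$$

where both sums cover the epoch so far, including finished trials. If δ < 1, the epoch ends after the first slot at which Z ≥ 16δT, and its remaining trials are cancelled. The score changes only at probes, so the node is awake at that slot. An epoch with δ = 1 lasts until T.

## 3.3 Main Result for an Unknown Switching-Rate

**Theorem 6 (Main Theorem)** *There is an absolute constant C such that, for every T ≥ 2 and every 𝒫 ⊆ {1, …, T}, `Learn-`δ satisfies*

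$$R_k\le C\,k^{1/3}T^{2/3}\log^5T\qquad\text{for all }1\le k\le T\text{ simultaneously.}$$

**Proof** Given in Appendix A.

## 3.4 Implications

By Theorem 2, this bound is optimal up to the logarithmic factor whenever 𝒫 contains a fixed τ ≥ 2 and T ≥ 2000τ³k. If all polling times are allowed and T ≥ 2³⁰k, Theorem 3 gives more. A learner that knows k and sees timestamps can then improve on `Learn-`δ, which has neither, by only a factor O(log⁵ T) in worst-case regret.

# Chapter 4. Conclusion

## 4.1 Summary

The logarithmic guarantee for the surrogate loss does not carry over to realized energy and latency against experts with free offsets. Randomization is necessary, and under the conditions of Theorem 2 the optimal regret is k^{1/3}T^{2/3} for fixed τ, up to logarithms. The thesis's aim of learning the switching-rate online remains attainable, at the price of a polylogarithmic factor.

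## 4.2 Future Work

We have not optimized the power of log T, and we do not know whether ignorance of k must cost more than a constant factor. The algorithms take time polynomial in T, which would have to be reduced for use on a node. Comparators that react to the traffic, such as back-off rules, are not covered.

# Appendix A. Proof of Main Theorem

Fix the traffic and σ ∈ Σ_k, and let f_t be as in (2.3). There are at most h epochs, and Λ ≤ 7h. Every epoch has δ³T ≥ 1, so 1 ≤ δ^{−2} ≤ δT.

By Lemma 2.5.1, a trial's weights stay positive. Hence Ω ≥ 1 − Nμ ≥ 1 − 1/(32T²), and every credit is at least −1/T. Each type has at most T trials in an epoch. Negative credits therefore lower Z by at most 1 in total.

For the epoch of rate δ, let Z_δ be its final score, and put

$$X_\delta=\sum_{t\in\text{epoch}}\Big(m_t+\frac\delta8m_t^2-c_t(f_t)\Big).$$

**Lemma A.0.1** *With the sum taken over the epochs that begin,*

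$$\mathbb E\,L(S)-L(\sigma)\le k+1+8\delta_0T+\mathbb E\sum_\delta(X_\delta-2\delta T).$$

**Proof** Condition on the history at the start of an epoch. The main learner plans at most 2δT overhead wakes in expectation. A trial of type (ρ, W) plans at most 2ρW + 2 ≤ 4ρW in expectation. That type has at most T/W intervals, each launched with probability δ/(ρH). The epoch's expected overhead is thus at most 6δT.

For a trial running in slot t, let

$$g_t=\sum_f\frac{\omega(f)}\Omega\big(m_t-\ell_t^\rho(f)\big).$$

The mean slot loss under P_t is m_t − H^{−1}Σg_t, where the sum is over running trials. A trial's probe multiplies Ω by 1 + ρg_t/8, and so changes its credit by at most g_t/ρ. Given the launches and all earlier probes, the expected change of Z in slot t is therefore at most H^{−1}Σg_t + δm_t²/8. By (2.2) and (2.3),

$$\mathbb E\,L(S)-L(\sigma)\le k+\mathbb E\sum_\delta(X_\delta+6\delta T-Z_\delta).$$

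An epoch that has a successor ends with Z_δ ≥ 16δT = 8(2δ)T. The last epoch has Z_δ ≥ −1. Hence Σ_δ(8δT − Z_δ) ≤ 8δ₀T + 1, which gives the claim. □

Whether slot t belongs to an epoch is decided without its coin ξ_t. Lemma 2.5.2, applied from the epoch's first slot, therefore gives

$$\mathbb E\,X_\delta-2\delta T\le4k\Lambda/\delta^2, \tag{A.1}$$

conditionally on the history at the start of the epoch. This suffices for large δ. For small δ, we show that the epoch ends before the main learner falls far behind.

**Lemma A.0.2** *Let ρ be a power of two with δ < ρ ≤ 1. Conditionally on the history at the start of the epoch,*

$$\mathbb E\,X_\delta=O\big(h^5\rho T+kh^2/\rho^2\big).$$

**Proof** Put

$$d_t=m_t-\frac\rho4m_t^2-c_t(f_t)-2\rho,\qquad \lambda=\frac{16\Lambda}{\rho^2},$$

and write d(I) for the sum of d_t over a set I. Maximizing over m_t shows that d_t ≤ 1/ρ. Also,

$$X_\delta\le d(\text{epoch})+\frac{3\rho}8\sum_{t\in\text{epoch}}m_t^2+2\rho T. \tag{A.2}$$

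*Step 1: the squared losses.* Before the last slot of the epoch we have Z < 16δT. The last slot has m_t² ≤ δ^{−2} ≤ δT. So over the epoch,

$$\sum\xi_tm_t^2\le8(16\delta T+1)+\delta T\le137\,\delta T.$$

Taking expectations gives E Σm_t² ≤ 137T. The last two terms of (A.2) thus have expectation O(ρT).

It remains to bound d(epoch). Condition also on all the main learner's coins, and imagine it running until T. Then m_t and d_t are fixed numbers. The trials' coins remain independent.

*Step 2: a trial on a good interval earns credit.* Call a dyadic interval I *good* if it starts no earlier than the epoch, f_t equals a single f on I, and d(I) ≥ 2λ. Then |I| ≥ 2λρ ≥ 1/ρ, so (ρ, |I|) is a type.

Suppose that its trial on I is launched and runs to completion. Put y_t = ρ(m_t − ℓ_t^ρ(f))/8, which is at least −1/8. Using (m−ℓ)² ≤ m² + ℓ² and Lemma 2.5.1,

$$\frac{y_t}{1+y_t}\ge y_t-2y_t^2\ge\frac\rho8d_t .$$

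The final weight of f therefore satisfies

$$\mathbb E\,\frac\mu{\omega(f)}=\prod_{t\in I}\Big(1-\frac{\rho y_t}{1+y_t}\Big)\le e^{-\rho^2d(I)/8}.$$

By Markov's inequality, log ω(f) ≥ ρ²d(I)/8 − 2Λ with probability at least 1 − e^{−Λ} ≥ 1/2. In that case the credit is at least d(I) − λ ≥ λ.

Say that I *succeeds* if its coins call for a launch and would give credit at least λ on completion. Distinct good intervals succeed independently, each with probability at least q/2, where q = δ/(ρH).

*Step 3: a large deficit yields many good intervals.* Put

$$J=\lceil2000H^2\rho T/\lambda\rceil,\qquad D=8h\lambda(J+k).$$

Let t* be the first slot at which the sum of d_t from the start of the epoch reaches D. If there is no such slot, then d(epoch) < D.

Otherwise, cut the slots from the start of the epoch through t* into pieces, working from left to right. Close a piece when its sum reaches 4hλ, when a segment of the sequence f_t ends, or at t*. Each piece has sum at most 4hλ + 1/ρ ≤ 8hλ, so there are at least J + k pieces. At most k of them have sum below 4hλ.

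Each of the others is a disjoint union of at most 2h dyadic intervals, one of which must be good. We thus obtain J disjoint good intervals that end by t*.

*Step 4: the epoch ends in time.* Since δρ²T ≥ 1 and Λ ≤ 7h,

$$qJ\ge\frac{2000H\delta T}\lambda=\frac{125H\delta\rho^2T}\Lambda\ge16h .$$

By the Chernoff bound, at least qJ/4 of the J intervals succeed, except with probability at most e^{−qJ/16} ≤ 1/T. Suppose they do, and suppose the epoch includes slot t*. Then those trials all complete, and at the end of slot t*,

$$Z\ge\frac{qJ\lambda}{4H}-1\ge500\,\delta T-1\ge16\,\delta T.$$

So the epoch ends no later than t*, and d(epoch) ≤ D + 1/ρ. On the exceptional event we still have d(epoch) ≤ T/ρ. Hence

$$\mathbb E\,d(\text{epoch})\le D+2/\rho=O\big(h^5\rho T+kh^2/\rho^2\big).$$

With (A.2) and Step 1, this proves the lemma. □

To prove the theorem, let ρ be the largest power of two not exceeding (k/T)^{1/3}/h. This choice is used only in the analysis. Apply (A.1) to the epochs with δ ≥ ρ, whose bounds sum to O(kh/ρ²). Apply Lemma A.0.2 to the at most h remaining epochs. Since δ₀T ≤ 2T^{2/3}, Lemma A.0.1 gives

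$$\mathbb E\,L(S)-L(\sigma)=O\Big(k+T^{2/3}+h^6\rho T+\frac{kh^3}{\rho^2}\Big)=O\big(h^5k^{1/3}T^{2/3}\big).$$

All implied constants are absolute. □
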